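# How Much Distribution Shift Can Bellman Error Centering Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman error centering stabilizes temporal difference (TD) learning on the classical off-policy counterexamples. We ask how much distribution shift it survives on a given instance. Let $\kappa^*$ be the smallest density ratio at which the centered TD equation can become singular. Let $\varepsilon$ be the inherent Bellman error of the features, measured after centering and one state-dependent rescaling. For two or more jointly log-concave features and arbitrary dynamics, we prove that, up to logarithms,
$$\varepsilon^{-1}\lesssim\kappa^*\lesssim\varepsilon^{-3}.$$
Both exponents are optimal, and the constants do not depend on the number of features. Below $\kappa^*$ the fixpoint has a bounded approximation factor. Above it, some data distribution makes centered TD diverge. Approximate Bellman completeness is therefore necessary for robustness on every such instance.

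## 1. Introduction

Reinforcement learning agents often evaluate one policy from data gathered by another. With function approximation this can fail badly, and it is hard to tell in advance which features are safe. Subtracting a running mean from the TD error is among the cheapest possible remedies.

Naik et al. (2024) introduced reward centering to remove the large constant part of a discounted value function. Chen et al. (2025) identified its value-based form as centering of the Bellman error, and derived the centered TD fixpoint and the CTD algorithm. They observed that CTD converges on two counterexamples where TD diverges, and proved stability for two states. Sakha et al. (2026) and Kobeissi & Berthier (2026) gave on-policy guarantees for related methods. Antrobius & Zhang (2026) showed that tabular differential TD can diverge off-policy.

In off-policy learning, Baird (1995) and Tsitsiklis & Van Roy (1997) constructed instances where TD diverges, and Kolter (2011) one where its fixpoint is arbitrarily poor. Positive results typically assume little distribution shift or nearly Bellman complete features (Munos & Szepesvári, 2008; Ghosh & Bellemare, 2020; Zanette, 2023). Without completeness, offline learning is hard in the worst case (Wang et al., 2021; Foster et al., 2022). The closest work is Perdomo et al. (2023). For a fixed data distribution, they show that linear estimators need exactly the invertibility of one matrix, which is weaker than completeness. Amortila et al. (2026) refine this analysis, again for a fixed distribution.

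These results leave three questions open. (1) How far does the off-policy success of centering extend? (2) Can an instance be far from complete and still tolerate large shifts? (3) How does the tolerable shift scale with the inherent Bellman error?

For log-concave features, **our contributions** are the following.

1. We identify a threshold $\kappa^*$ separating a bounded approximation factor from divergence.
2. We prove that tolerating density ratio $\kappa$ forces $\varepsilon=\tilde O(\kappa^{-1/3})$, in every dimension and without any smoothness of the dynamics. This is the main result.
3. We prove a converse and show that both exponents are optimal.

The main proof is a robust form of the fundamental theorem of projective geometry. It follows the classical reduction of that theorem to Cauchy's equation, and averages over triples in the spirit of linearity testing (Blum et al., 1993).

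## 2. Background

### 2.1 Markov Decision Process

The target policy induces a transition kernel $P$ on a measurable state space, with stationary distribution $\nu$ and expected reward $r\in L^2(\nu)$. The discount factor is $\gamma\in(0,1]$. By default, $\mathbb P$, $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ refer to $\nu$. A function of norm one is called unit, and $x_\pm=\max(\pm x,0)$.

For features $\phi$ with values in $\mathbb R^m$, put
$$\psi=\phi-\gamma P\phi,\qquad \Phi=(1,\phi),\qquad \Psi=(1,\psi).$$
Let $\mathcal F$ and $\mathcal G$ be the spans of the coordinates of $\Phi$ and $\Psi$. We make two assumptions.

**(A1)** $m\ge2$, and under $\nu$ the vector $\phi$ has a log-concave density.

**(A2)** For some $\lambda<1$, every mean-zero $f\in\mathcal F$ satisfies $\gamma\|Pf\|\le\lambda\|f\|$.

Assumption (A1) covers Gaussian features and features uniform on a convex body. If $\gamma<1$, then (A2) always holds with $\lambda=\gamma$. If $P$ contracts mean-zero functions, one $\lambda$ serves all $\gamma\le1$. Unless stated otherwise, positive constants $K$ and $c$ depend only on $\lambda$ and may change between lines.

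### 2.2 Bellman Error Centering

States are drawn independently from a behavior distribution $d$. With TD error $\delta_t$ and importance ratio $\rho_t$, off-policy CTD is
$$\omega_{t+1}=\omega_t+\beta_t\rho_t(\delta_t-\omega_t),\qquad \theta_{t+1}=\theta_t+\alpha_t\rho_t(\delta_t-\omega_t)\phi_t .$$
The mean update direction of $z=(\omega,\theta)$ is $\mathbb E_d[\Phi r]-B_dz$, where $B_d=\mathbb E_d[\Phi\Psi^\top]$. Thus $z$ is a **centered TD fixpoint** when $w=z^\top\Psi$ satisfies
$$\mathbb E_d[u(r-w)]=0\quad\text{for all }u\in\mathcal F. \tag{1}$$
Eliminating $\omega$ leaves the matrix $A_d=\operatorname{Cov}_d(\phi,\psi)$, and $\det A_d=\det B_d$. We measure accuracy by the root mean squared centered Bellman error,
$$\mathrm{RMSCBE}(\theta)=\min_\omega\|r-\omega-\theta^\top\psi\|.$$

For $\gamma<1$, the substitution $\omega=(1-\gamma)\theta_0$ turns (1) into the ordinary TD equation with a constant feature. Our fixpoint results therefore also apply to LSTD and gradient TD methods with an intercept.

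### 2.3 Log-concave Spaces

A *log-concave space* is a linear space of random variables that contains the constants and whose finite tuples have log-concave laws. We use three known facts.

* **(F1)** A log-concave law has a density on the affine hull of its convex support, positive on the relative interior of the support. Affine images and weak limits remain log-concave (Borell, 1974).
* **(F2)** A log-concave density on $\mathbb R^k$ with mean zero and identity covariance (*isotropic*) is at most $K_ke^{-|x|/K_k}$ (Kim & Samworth, 2016).
* **(F3)** If log-concave densities converge weakly to a density, they converge locally uniformly in the interior of its support (Schuhmacher et al., 2011).

By (F1), $\mathcal F$ is a log-concave space. The next lemma is an affine form of a standard halfspace estimate (cf. Balcan & Long, 2013).

**Lemma 2.1.** *If $u,e$ lie in a log-concave space and $u$ is unit, then $\mathbb P(|u|\le|e|)\le K\|e\|$, with $K$ absolute.*

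*Proof.* Write $u=\mu+\sigma\xi$ with $\sigma\ge0$, and write $e$ as an affine function of an isotropic pair $(\xi,\zeta)$, padding with independent Gaussians if necessary. With $R=1+|\xi|+|\zeta|$ we have $|e|\le\|e\|R$. The event $\|e\|R>1/2$ has probability at most $K\|e\|$.

Outside that event, $|u|\le|e|$ implies $1\le|\mu|+\sigma\le1/2+\sigma R$, and hence $|\xi+\mu/\sigma|\le2\|e\|R^2$. The part of this set with $j\le R<j+1$ has area at most $K\|e\|j^3$. Sum over $j$ using (F2). ∎

**Lemma 2.2.** *We have $\det A_\nu>0$ and $\dim\mathcal G=m+1$. For unit $w\in\mathcal G$, unit $u\in\mathcal F$ and $p\ge1$,*
$$\|w\|_{L^p}\le Kp,\qquad \mathbb P(|w|\ge c,\ |u|\ge c)\ge c. \tag{2}$$

*Proof.* For mean-zero $f\in\mathcal F$, (A2) gives $\mathbb E[f(f-\gamma Pf)]\ge(1-\lambda)\|f\|^2$. This proves the first two claims.

Write $w=t+f-\gamma Pf$ with such an $f$. Then $|t|\le1$ and $\|f\|\le1/(1-\lambda)$. Stationarity and (F2) give $\|Pf\|_{L^p}\le\|f\|_{L^p}\le Kp$. The Paley–Zygmund inequality now gives $\mathbb P(|w|\ge1/2)\ge c$, and Lemma 2.1 with a small constant $e$ completes (2). ∎

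## 3. Critical Distribution Shift

### 3.1 Revisiting the Counterexamples

In both off-policy tests of Chen et al. (2025), the target policy sends every state to the same state. Then $P\phi$ is constant, $\mathcal G=\mathcal F$, and $A_d=\operatorname{Cov}_d(\phi,\phi)$. Centering succeeds there because it makes the features Bellman complete.

To measure the distance from this situation, define the **rescaled inherent Bellman error**
$$\varepsilon=\inf_{\substack{\ell\in\mathcal F\\ \|\ell\|=1}}\ \sup_{\substack{w\in\mathcal G\\ \|w\|=1}}\ \inf_{u\in\mathcal F}\ \mathbb E\,\big|\,|\ell|w-u\,\big|\ \in[0,1].$$
The choice $\ell=1$ gives the usual reward-free inherent Bellman error, in $L^1(\nu)$ and modulo constants. The factor $|\ell|$ lets the Bellman backup be applied at a state-dependent rate. Section 6 shows that it cannot be omitted.

Let $\mathcal D_\kappa$ consist of the distributions proportional to $q\nu$ with $1\le q\le\kappa$. Each has density ratio at most $\kappa$ with $\nu$, in both directions. Define the **critical shift**
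$$\kappa^*=\inf\{\kappa\ge1:\ \det A_d=0\text{ for some }d\in\mathcal D_\kappa\}.$$
Every $d\in\mathcal D_\kappa$ is stationary for some behavior policy once a restart action is added. Indeed $dP\le\kappa d$, so one can follow the target with probability $p=1/(2\kappa)$ and otherwise restart from $(d-p\,dP)/(1-p)$.

### 3.2 On the Fixpoint Solution

The following criterion is a weighted version of the sign-vector test for injectivity (Müller et al., 2016).

**Lemma 3.1.** *The matrix $A_d$ is nonsingular for all $d\in\mathcal D_\kappa$ if and only if every nonzero $w\in\mathcal G$ has a $u\in\mathcal F$ with*
$$\mathbb E(uw)_+>\kappa\,\mathbb E(uw)_- . \tag{3}$$

*Proof.* Nonsingularity means that, for each $w\ne0$, the compact convex set $\{\mathbb E[qw\Phi]:1\le q\le\kappa\}$ omits the origin. By separation, this holds exactly when $\min_q\mathbb E[quw]>0$ for some $u$. The minimum equals $\mathbb E(uw)_+-\kappa\mathbb E(uw)_-$. ∎

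**Theorem 3.2** (The threshold).

*(a) If $\kappa<\kappa^*$, then for every reward and every $d\in\mathcal D_\kappa$ there is a unique fixpoint, and*
$$\mathrm{RMSCBE}(\theta_d)\le\frac{K\kappa}{1-\kappa/\kappa^*}\,\min_\theta\mathrm{RMSCBE}(\theta).$$

*(b) If $\kappa>\kappa^*$, some $d\in\mathcal D_\kappa$ has $\det A_d<0$. For this $d$, take any positive step sizes with $\sum\alpha_t=\infty$ and $\beta_t=\eta\alpha_t$. Then $|\mathbb Ez_t|\to\infty$ from every start outside a hyperplane. Moreover, for some bounded reward the fixpoints are unbounded over $\mathcal D_\kappa$.*

*Proof.* (a) Let $w^\circ$ be the orthogonal projection of $r$ on $\mathcal G$. Put $e=r-w^\circ$ and $w=z_d^\top\Psi-w^\circ$, and assume $w\neq0$. For $\kappa'\in(\kappa,\kappa^*)$, choose a unit $u$ satisfying (3) at $\kappa'$. By (1),
$$\kappa\|e\|\ge\mathbb E[que]=\mathbb E[quw]\ge(1-\kappa/\kappa')\,\mathbb E(uw)_+ .$$
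By (2), $\mathbb E(uw)_+\ge\frac12\mathbb E|uw|\ge c\|w\|$. Let $\kappa'\to\kappa^*$ and use $\mathrm{RMSCBE}(\theta_d)\le\|e\|+\|w\|$.

(b) Write $B(q)=\mathbb E[q\Phi\Psi^\top]$. After scaling, some $B(q_0)$ is singular with $q_0$ valued in a compact subinterval of $(1,\kappa)$. The admissible matrices therefore contain a neighborhood of $B(q_0)$ in the space $\mathcal V=\{B(q):q\in L^\infty\}$.

A linear functional annihilates $\mathcal V$ exactly when it annihilates $\Phi\Psi^\top$ almost surely. So $\mathcal V$ has a basis of rank-one matrices. In that basis the determinant is affine in each coordinate, and hence harmonic. It is not identically zero, so it takes negative values near $B(q_0)$.

For such a $d$, the matrix $\operatorname{diag}(\eta,I)B_d$ has an eigenvalue $-a<0$. The component of $\mathbb Ez_t-z_d$ along the corresponding left eigenvector is multiplied by $1+a\alpha_t$ at each step. It diverges unless it starts at zero.

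Finally, move along a segment from $q=1$ toward $q_0$, up to the first singular point $q_1$. Take $u\ne0$ in $\mathcal F$ with $\mathbb E[q_1uw]=0$ for all $w\in\mathcal G$, and let $r=\operatorname{sign}u$. If the fixpoints stayed bounded along the segment, a limit of (1) would give $\mathbb E[q_1|u|]=0$, which is false. ∎

In case (b), $A_d$ also has a negative eigenvalue, so the slow ODE of two-time-scale CTD is unstable too. Part (a) concerns the fixpoint, and does not assert that the CTD iteration reaches it.

### 3.3 Main Result

**Theorem 3.3.** *Under (A1) and (A2), there is a constant $K$ depending only on $\lambda$ such that*
$$\frac1{K\,\varepsilon\log(2/\varepsilon)}\ \le\ \kappa^*\ \le\ \frac{K\log^6(2/\varepsilon)}{\varepsilon^3}.$$
*When $\varepsilon=0$, this means $\kappa^*=\infty$.*

Sections 4 and 5 prove the two inequalities. Their proofs involve $\nu$ only through log-concavity, (2), (3) and $\varepsilon$. The quantities in the last three change by bounded factors under a bounded reweighting of $\nu$. So it suffices that the feature density be within a fixed factor of a log-concave one, with $K$ then also depending on that factor.

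## 4. Proof That Completeness Is Sufficient

This section establishes the easier inequality of Theorem 3.3.

**Theorem 4.1.** *Under (A1) and (A2), $\kappa^*\ge1/(K\varepsilon\log(2/\varepsilon))$.*

*Proof.* Since $\kappa^*\ge1$, we may assume that $\varepsilon$ is small. Fix a small $\varepsilon'>\varepsilon$. There is a unit $\ell$ such that each unit $w\in\mathcal G$ has a $u\in\mathcal F$ for which $e=u-|\ell|w$ satisfies $\mathbb E|e|\le\varepsilon'$.

Lemma 2.1 gives $\|u\|\le K\mathbb E|u|\le K$, so $\|e\|\le K$. Splitting at $|w|=K\log(2/\varepsilon')$ and using (2) gives
$$\mathbb E|we|\le K\varepsilon'\log(2/\varepsilon').$$
Now $uw=|\ell|w^2+we$, and $\mathbb E[|\ell|w^2]\ge c$ by (2). Hence $\mathbb E(uw)_-\le\mathbb E|we|$ and $\mathbb E(uw)_+\ge c/2$. Apply Lemma 3.1 and let $\varepsilon'\downarrow\varepsilon$. ∎

## 5. Proof That Completeness Is Necessary

This section establishes the main inequality.

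**Theorem 5.1.** *Under (A1) and (A2), if $1\le\kappa<\kappa^*$, then $\varepsilon\le K\kappa^{-1/3}\log^2(2\kappa)$.*

The theorem first gives $\kappa\le K\varepsilon^{-6}$. Substituting this into the logarithm gives the upper bound of Theorem 3.3.

By Lemma 3.1, the features nearly reproduce the *sign* of every element of $\mathcal G$. We must show that they nearly reproduce its *values*. We do so in three-dimensional subspaces of $\mathcal G$, which is why $m$ does not enter the constants.

### 5.1 Halfspaces

In a log-concave space, a *halfspace* is an event $\{u>0\}$ with $u$ unit. Events are identified up to null sets. By Lemma 2.1, $\mathbb P(u=0)=0$, so complements of halfspaces are halfspaces.

**Lemma 5.2.** *Consider a log-concave space that is closed in $L^2$.*

*(a) Let $C$ be a finite intersection of halfspaces and let $u,u'$ be unit. If $u$ takes both signs on $C$ and $uu'\ge0$ on $C$, then $u=u'$.*

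*(b) Let $u_k$ be unit and let $\{u_k>0\}\to H$ in probability, where $0<\mathbb P(H)<1$. Then $u_k$ converges in $L^2$ to some $u$, and $H=\{u>0\}$.*

*Proof.* (a) View the finitely many variables involved as affine functions on the affine hull of their joint support. By (F1), $uu'\ge0$ on an open convex set where $u$ changes sign. Thus $u'$ vanishes on an open piece of the hyperplane $u=0$. It is therefore a nonnegative multiple of $u$, and both are unit.

(b) If the sequence is not Cauchy, take a weak limit of pairs $(u_k,u_{k'})$ that stay a fixed distance apart. Second moments converge by (F2). The limit is a pair of distinct unit variables with the same nonconstant sign, which contradicts (a). ∎

Let $J(u_1,u_2,u_3)$ be the expectation of $\min_i|u_i|$ times the indicator that all three $u_i$ have the same sign.

**Lemma 5.3.** *Let $u_1,u_2,u_3$ be unit elements of a log-concave space. Suppose each of the four sign patterns of $(u_1,u_2)$ has probability at least $1/6$. Then, with $c$ absolute,*
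$$J(u_1,u_2,u_3)\ge c\,\operatorname{dist}\big(u_3,\operatorname{span}(u_1,u_2)\big)^3 .$$

*Proof.* We claim that every unit $e$ in the space that is orthogonal to $u_1,u_2$ has a sign $\varsigma$ with
$$\mathbb P\big((u_1,u_2)\in M,\ \varsigma e\ge c\big)\ge c\operatorname{area}(M)\quad\text{for all Borel }M\subset[-c,c]^2. \tag{4}$$
Write $e=\mu+a_1u_1+a_2u_2+\sigma\zeta$, where $\zeta$ is standardized and uncorrelated with $u_1,u_2$. If $\sigma=0$, let $\zeta$ be an independent Gaussian.

Suppose (4) fails along a sequence with $c\to0$, and pass to a weak limit of $(u_1,u_2,\zeta)$. The four quadrants keep positive mass. So the limit has a density, and the interior of its support meets the axis $u_1=u_2=0$ in an open interval. The coefficients converge along a subsequence, and orthogonality gives $(\mu,\sigma)\ne0$ in the limit. Some point of the interval therefore has $\mu+\sigma\zeta\ne0$. Applying (F3) near that point proves (4) with a fixed $c$, a contradiction.

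Now write $u_3=b_1u_1+b_2u_2+\Delta e$, where $\Delta$ is the distance in the statement. Lemma 2.1 gives $\|u_1\pm u_2\|\ge c$, so $|b_i|\le K$. Apply (4) to $M=\varsigma[t,2t]^2$, with $t$ a small constant multiple of $\Delta$. On that event all $\varsigma u_i\ge t$. Hence $J\ge ct^3$. ∎

### 5.2 From Signs to Values

**Proposition 5.4.** *For every $\Lambda$ there is a $K$ with the following property. Let $\mathcal F$ be a log-concave space. Let $\bar Y=(1,Y_1,Y_2)$ be orthonormal, with $\|Y_i\|_{L^4}\le\Lambda$, and let $0<h\le1/K$. Suppose each unit $w$ in the span of $\bar Y$ has a unit $u\in\mathcal F$ with $\mathbb E(uw)_-\le h^3$. Then some $Z\in\mathcal F^3$ satisfies*
$$K^{-1}I\preceq\mathbb E[ZZ^\top]\preceq KI,\qquad \mathbb E\,\angle(\bar Y,Z)\le Kh,$$
*where $\angle$ is the angle in $\mathbb R^3$.*

*Proof.* Otherwise there is, for each $n$, a counterexample with $K=n$, so that $h=h_n\to0$. We prove the conclusion with a single constant for infinitely many $n$. Within this proof, constants may depend on the sequence but not on $n$. A limit of the sequence supplies nondegeneracy, and the estimates are then made at finite $n$.

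**Step 1: the limit.** Put $Y=(Y_1,Y_2)$. For each nonzero affine function $v$ on $\mathbb R^2$, choose a unit $U_n(v)\in\mathcal F_n$ with
$$\mathbb E\big(U_n(v)\,v(Y)\big)_-\le2h^3\|v(Y)\|. \tag{5}$$
Using a fine symmetric partition of the unit sphere, we make $U_n$ Borel with $U_n(tv)=\operatorname{sign}(t)U_n(v)$. For a line $L=\{v=0\}$, this defines $U_n(L)$ up to sign.

Fix a free ultrafilter. The words "limit" and "large $n$" refer to it. The joint laws of $Y$ and finitely many $L^2$-bounded sequences from $\mathcal F_n$ are tight, so they have limits. Kolmogorov's extension theorem realizes all these limits on one probability space. Second moments converge because fourth moments are bounded. The $L^2$ closure of the limits from $\mathcal F_n$ is a log-concave space.

If $v_n\to v\ne0$, then by (5) the limit $u$ of $U_n(v_n)$ satisfies $u\,v(Y)\ge0$. So in the limit, $\{v(Y)>t\}$ is a halfspace for all but countably many $t$. By Lemma 5.2(b), $\{v(Y)>0\}$ is always a halfspace.

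**Step 2: the limit law of $Y$ gives no mass to lines.** Suppose $M=\{v(Y)=0\}$ has positive probability. After changing the sign of $v$ if necessary, so does $H=\{v(Y)>0\}$. Note that $M$ is an intersection of two halfspaces.

If $Y$ is not constant on $M$, choose $v'$ such that $v'(Y)$ takes both signs on $M$ and is almost surely nonzero there. Let $t\downarrow0$ in $\{(v\pm tv')(Y)>0\}$. By Lemma 5.2(b),
$$H\cup\big(M\cap\{\pm v'(Y)>0\}\big)=\{u_\pm>0\}$$
for unit $u_\pm$. Lemma 5.2(a), applied on $M$, gives $u_-=-u_+$. But both are positive on $H$, a contradiction.

So a line of positive mass carries all of its mass at one atom $y_0$, and no line through $y_0$ carries any other mass. Some $v'$ vanishing at $y_0$ therefore takes both signs on $H$. Write $\{\pm v'(Y)>0\}=\{u_\pm>0\}$. Lemma 5.2(a), applied on $H$, gives $u_-=-u_+$. But both are negative on $M$. This proves the claim.

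Say that $v$ *splits* if $v(Y)$ takes both signs in the limit. For splitting $v$, Lemma 5.2 shows that the limit $U(v)$ of $U_n(v_n)$ is the same for all $v_n\to v$. It has the sign of $v(Y)$ and is continuous in $v$.

This gives a *transfer principle*. A strict inequality on inner products or sign probabilities that holds for $U$ on a compact family of splitting functions also holds there for $U_n$, for large $n$. Otherwise a limit of violators would contradict it.

**Step 3: concurrent lines have nearly dependent images.** By the ham sandwich theorem, two crossing lines divide the limit law into four quadrants of mass $1/4$. A fixed affine change of coordinates alters norms and angles by bounded factors, so we take these lines as the axes.

Let $O$ be a closed disc about the origin such that the four quadrants at each $y\in O$ have mass above $1/5$. Every line meeting $O$ splits. For $y\in O$, let $E_y$ be the span of the images under $U_n$ of the horizontal and vertical lines through $y$. Put
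$$\Delta(y,L)=\operatorname{dist}(U_n(L),E_y).$$

Fix an angle $\varphi$ with $\sin2\varphi\ne0$. Let $L_{y,\varphi}$ be the line through $y$ with normal $(\cos\varphi,\sin\varphi)$. Set
$$w_1=\cos\varphi\,(Y_1-y_1),\qquad w_2=\sin\varphi\,(Y_2-y_2),\qquad w_3=-w_1-w_2,$$
and let $u_i$ be their images under $U_n$. By transfer and Lemma 5.3,
$$\Delta(y,L_{y,\varphi})^3\le KJ(u_1,u_2,u_3).$$

Suppose $Y\ne y$ and all $u_i$ are positive. Since $\sum w_j=0$, the smallest $w_i$ is negative and satisfies $|w_j|\le2|w_i|$ for all $j$. The case of negative $u_i$ is symmetric. With indices modulo 3, the integrand of $J$ is therefore at most
$$\sum_i|u_i|\,\mathbf 1\{u_iw_i<0\}\,\mathbf 1\{|w_{i+1}|\le2|w_i|\}.$$
The pair $(w_i,u_i)$ depends on $y$ only through the constant term $\tau_i$ of $w_i$. The map $y\mapsto(\tau_i,\tau_{i+1})$ has Jacobian $|\sin\varphi\cos\varphi|$. Integrating the $i$th term over $\tau_{i+1}$ gives at most $4(u_iw_i)_-$. Hence, by (5),
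$$\int_O\Delta(y,L_{y,\varphi})^3\,dy\le\frac{Kh^3}{|\sin2\varphi|}.$$
Since $|\sin2\varphi|^{-1/3}$ is integrable, Hölder's inequality yields
$$\int_0^{2\pi}\!\!\int_O\Delta(y,L_{y,\varphi})\,dy\,d\varphi\le Kh. \tag{6}$$

In the limit $J=0$, so $U$ maps all lines through the origin into one plane $E$. Any two linearly independent elements of $E$ take all four sign patterns.

**Step 4: a nondegenerate configuration.** Draw $x_1,\dots,x_4$ independently from the limit law, and let $L_i$ join the origin to $x_i$. By Step 2, almost surely the $x_i$ lie in the support, and any two of the $L_i$ bound two double wedges of positive mass. Fix such a draw. The $U(L_i)\in E$ are then pairwise linearly independent.

Since $x_4$ lies in the support, there are arbitrarily close parallel translates $L_0$ of $L_4$ such that the strip between them has positive mass. Choose one for which $p_i=L_0\cap L_i$ is interior to $O$ and $x_i\notin L_0$, for $i=1,2,3$. The pair $U(L_0),U(L_4)$ takes exactly three sign patterns, so $U(L_0)\notin E$. Thus $U(L_0),U(L_i),U(L_j)$ are linearly independent for $1\le i<j\le3$.

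Let $L_i^y$ join $p_i$ to $y$. Take a small disc $D\subset O$ about the origin, disjoint from $L_0$. Take also a small compact neighborhood $N$ of $(L_0,p_1,p_2,p_3)$ among lines with three marked points. By continuity and transfer, throughout $N\times D$,
$$\text{the Gram matrices of }\big(U_n(L_0),U_n(L_i^y),U_n(L_j^y)\big)\text{ are at least }cI. \tag{7}$$

Choose nonzero affine functions $v_0,\dots,v_3$, continuously on $N$, such that $v_0$ vanishes on $L_0$, $v_i$ vanishes at $0$ and $p_i$, and $v_3=v_1+v_2$. Put $t_i=v_i(y)/v_0(y)$. Then
$$L_i^y=\{v_i-t_iv_0=0\},\qquad t_3=t_1+t_2 .$$
For a small interval $I_0$ centered at zero, $(t_1,t_2)\in I_0^2$ are smooth coordinates on a subset of $D$. This subset contains a fixed disc $D'$ about the origin. Shrink $N$ so that $v_i(x_i)/v_0(x_i)\in I_0/2$.

Define
$$R(y)=\sum_{i=1}^3\big[\Delta(p_i,L_0)+\Delta(p_i,L_i^y)+\Delta(y,L_i^y)\big].$$
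If the configuration is uniform in $N$ and $y$ is uniform in $D$, each point–line pair here has bounded density with respect to $dy\,d\varphi$. By (6), for each large $n$ we can fix a configuration in $N$ with $\int_DR\le Kh$.

**Step 5: Cauchy's equation.** Put $f_0=U_n(v_0)$, and choose unit $f_i\in E_{p_i}$ orthogonal to $f_0$. When $R(y)$ is below a small constant,
$$U_n(v_i-t_iv_0)=a_i(t_i)\big(f_i-g_i(t_i)f_0\big)+O(R(y)). \tag{8}$$
Here $a_i$ and $-a_ig_i$ are the inner products of the left side with $f_i$ and $f_0$, and (7) gives $|a_i|\ge c$. Set $g_i=0$ wherever $|a_i|<c$, so that $g_i$ is bounded. Applying (7) and (8) at one point with $R(y)\le Kh$ shows that each triple $(f_0,f_i,f_j)$ has Gram matrix at least $cI$.

The three vectors on the left of (8) lie within $R(y)$ of the plane $E_y$. So there are bounded $b_1(y),b_2(y)$ with
$$f_3-g_3f_0=b_1(f_1-g_1f_0)+b_2(f_2-g_2f_0)+O(R(y)).$$
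The component orthogonal to $f_0$ shows that $b_i(y)=\bar b_i+O(R(y))$, where $\bar b_1f_1+\bar b_2f_2$ is the projection of $f_3$ on $\operatorname{span}(f_1,f_2)$. The Gram bounds give $|\bar b_i|\ge c$. The component along $f_0$ gives
$$g_3(t_1+t_2)=\bar b_1g_1(t_1)+\bar b_2g_2(t_2)+Q(t_1,t_2),\qquad\iint_{I_0^2}|Q|\le Kh .$$
The bound $|Q|\le KR$ used here is trivial where $R$ is not small.

Take a smooth $\chi$ supported inside $I_0$ with integral one, and put $G(t)=\int g_3(t+s)\chi(s)\,ds$. For some constants $C_1,C_2$,
$$G(t)=\bar b_1g_1(t)+C_1+\int Q(t,s)\chi(s)\,ds,\qquad G'(t)=C_2-\int Q(t,s)\chi'(s)\,ds .$$
The second identity puts $G$ uniformly within $Kh$ of an affine function. The first identity, and symmetry between $g_1$ and $g_2$, then give bounded $\mu_i,\sigma_i$ with
$$\int_{I_0}|g_i(t)-\mu_i-\sigma_it|\,dt\le Kh,\qquad i=1,2. \tag{9}$$

Also $|\sigma_i|\ge c$. Otherwise, in the limit, $U(v_i-tv_0)$ would be constant for $t\in I_0$, and the corresponding lines would sweep a null set. But they sweep a neighborhood of the support point $x_i$.

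**Step 6: a linear map.** Define a linear map $T$ from affine functions to $\mathcal F_n$ by
$$Tv_0=f_0,\qquad Tv_i=(f_i-\mu_if_0)/\sigma_i\quad(i=1,2).$$
Its singular values lie in $[c,K]$. Let $W_y$ be the space of affine functions vanishing at $y$. By (7)–(9), every unit vector of $E_y$ lies within $R'(y)$ of $TW_y$, where $\int_{D'}R'\le Kh$.

Let $V$ be the set of functions $v(y)=y_1\cos\varphi+y_2\sin\varphi-t$ whose zero line meets $D'/2$, with measure $d\varphi\,dt$. For points $y,y'\in D'$ on that line at distance at least $c$, the planes $TW_y$ and $TW_{y'}$ meet along $\mathbb RTv$ at an angle bounded below. Hence
$$\operatorname{dist}(U_n(v),\mathbb RTv)\le K\operatorname{dist}(U_n(v),TW_y)+K\operatorname{dist}(U_n(v),TW_{y'}).$$
Average over $y,y'$ and use (6). The left side then has integral at most $Kh$ over $V$.

In the limit, therefore, $U(v)=\pm Tv/\|Tv\|$ on $V$. The sign is constant because $V$ is connected, and we make it positive by negating $T$ if necessary. The transfer argument gives $\langle U_n(v),Tv\rangle>0$ on $V$ for large $n$. Thus
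$$\int_V\Big\|U_n(v)-\frac{Tv}{\|Tv\|}\Big\|\,dv\le Kh. \tag{10}$$

**Step 7: the angle.** By (5), Markov's inequality and Lemma 2.1,
$$\mathbb P\big(v(Y)U_n(v)\le0\big)\le\mathbb P(|v(Y)|\le h)+Kh+Kh^3/h^2 .$$
The first term on the right has integral at most $Kh$ over $V$. By Lemma 2.1 and (10), so does $\mathbb P(U_n(v)\,Tv\le0)$. Hence
$$\int_V\mathbb P\big(v(Y)\,Tv<0\big)\,dv\le Kh. \tag{11}$$

Put $Z=(T1,Ty_1,Ty_2)$ and identify $v$ with its coefficient vector. Then $v(Y)=v^\top\bar Y$ and $Tv=v^\top Z$. After normalization, $V$ is a fixed band around a great circle of the unit sphere, and its measure is comparable to area.

Use spherical coordinates about an axis orthogonal to $\bar Y$ and $Z$. The vectors separating them fill the great circles through the poles over a longitude interval of length $\angle(\bar Y,Z)$. Every great circle has an arc of fixed length in the band, and the area element integrates to at least $c$ along such an arc. So the separating vectors in $V$ have measure at least $c\,\angle(\bar Y,Z)$. Fubini's theorem and (11) give $\mathbb E\angle(\bar Y,Z)\le Kh$, the desired contradiction. ∎

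### 5.3 Proof of Theorem 5.1

Put $h=\kappa^{-1/3}$. Since $\varepsilon\le1$, we may assume that $h$ is small. By Lemma 3.1, each unit $w\in\mathcal G$ has a unit $u\in\mathcal F$ with $\mathbb E(uw)_-\le h^3$. By (2), Proposition 5.4 applies with one constant to every orthonormal triple $(1,Y_1,Y_2)$ in $\mathcal G$.

Fix one such triple $\bar Y$, which exists because $m\ge2$. Let $Z=(Z_0,Z_1,Z_2)$ be the resulting vector, and put $\ell=Z_0/\|Z_0\|$. We show that this $\ell$ serves every $w$.

Any unit $w\in\mathcal G$ equals $v^\top\bar Y'$ for some $|v|=1$ and some orthonormal $\bar Y'=(1,Y_1,Y_2')$ with the same $Y_1$. Let $Z'$ be its vector, and let $\vartheta,\vartheta'$ be the two angles. The vector $Z'$ lies within $|Z'|\vartheta'$ of a positive multiple of $\bar Y'$, and likewise for $Z$. Consequently
$$\big|\,|Z_0'|w-v^\top Z'\big|\le2|\bar Y'||Z'|\vartheta',\qquad |Z_0Z_1'-Z_0'Z_1|\le|Z||Z'|(\vartheta+\vartheta'). \tag{12}$$
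Both $|\bar Y'|$ and $|Z'|$ have exponential tails. Truncating them at $K\log(2/h)$ gives
$$\mathbb E\big|\,|Z_0'|w-v^\top Z'\big|\le Kh\log^2(2/h). \tag{13}$$

It remains to replace $Z_0'$ by $\ell$. The variable $Z_0Z_1'-Z_0'Z_1$ is a quadratic polynomial in at most four isotropic log-concave variables. By (12), its absolute value is at most $Kh$ with probability at least $1/2$. By (F2) and compactness, a quadratic with unit coefficient vector has absolute value below a small constant with probability less than $1/2$. So our polynomial has coefficients $O(h)$.

Homogenize it, viewing the four affine functions as linear forms. At any bounded vector where $Z_0=0$ and $Z_1=1$, we obtain $Z_0'=O(h)$. The Gram bound for $Z$ then shows that $Z_0'$ has norm $O(h)$ on the kernel of $Z_0$. Thus $\|Z_0'-t\ell\|\le Kh$ for some $t$, and the Gram bound for $Z'$ gives $|t|\ge c$.

With $u=v^\top Z'/|t|$, (13) and the Cauchy–Schwarz inequality give
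$$\mathbb E\big|\,|\ell|w-u\big|\le Kh\log^2(2/h).\qquad∎$$

## 6. Sharpness Studies

Four examples show which parts of Theorem 3.3 cannot be improved. Fix $\gamma\in(0,1)$. Constants here may depend on $\gamma$, and the features are always $\phi=x$.

**The exponent 3.** The state is a standard Gaussian pair $(x,y)\in\mathbb R^2\times\mathbb R^2$. The next state is $(ay+\sqrt{1-a^2}\,\xi,\ \xi')$, with fresh Gaussian noise. Then $\psi=x-\tau y$, where $\tau=\gamma a>0$.

Up to scale, each nonzero $w\in\mathcal G$ is $u+e$, where $u\in\mathcal F$ is unit and $e$ is an independent centered Gaussian with $\|e\|\le\tau$. Thus $\mathbb E(uw)_+\ge1$, while Lemma 2.1 gives
$$\mathbb E(uw)_-\le\mathbb E\big[e^2\,\mathbf 1\{|u|\le|e|\}\big]\le K\tau^3 .$$
So $\kappa^*\ge c\tau^{-3}$. For $w$ proportional to $\psi_1$, conditioning on $x$ shows that $\varepsilon\ge c\tau$, and $\ell=1$ gives $\varepsilon\le\tau$. Hence $\kappa^*\ge c\varepsilon^{-3}$, with $\varepsilon\to0$ as $a\to0$.

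**The exponent 1.** The state is $(x,j)$, where $x\in\mathbb R^2$ is standard Gaussian and $j$ is a fresh Bernoulli$(p)$ variable, $p\le1/2$. If $j=0$, redraw $x$. If $j=1$, rotate it by a quarter turn. Taking $\ell=1$ gives $\varepsilon\le p$.

Let $w=\psi_1=x_1+\gamma jx_2$. No nonzero affine function agrees in sign with both $x_1$ and $x_1+\gamma x_2$. By compactness, every unit $u$ therefore has $\mathbb E(uw)_-\ge cp$, while $\mathbb E(uw)_+\le2$. Hence $\kappa^*\le K/p\le K/\varepsilon$.

**The rescaling.** Let $\nu$ be uniform on $[-1,1]^2$. For small $\tau>0$, put $F(x)=x/(1+\tau x_1)$ and $g=(x-F+\mathbb EF)/\gamma$. The transition density $1+3g(x)^\top x'$ with respect to $\nu$ preserves $\nu$ and gives $\psi=F-\mathbb EF$. Then $(1+\tau x_1)\mathcal G=\mathcal F$, so $\varepsilon=0$ and $\kappa^*=\infty$, although $\mathcal G\ne\mathcal F$.

**One feature.** Let $x$ be a standard Gaussian scalar with next state $-\operatorname{sign}(x)|\xi|$. Then $\psi=x+\gamma\sqrt{2/\pi}\operatorname{sign}x$ is increasing, so $A_d>0$ for every $d\in\mathcal D_\kappa$ and $\kappa^*=\infty$. Yet $\varepsilon>0$, because $|\ell|$ and $|\ell|\psi$ cannot both be affine. So $m\ge2$ is needed. The same mechanism underlies the two-state lemma of Chen et al. (2025): on two states, $\psi$ is always an increasing function of $\phi$.

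## 7. Conclusion and Future Work

For log-concave features, the shift that the centered TD fixpoint tolerates is polynomially equivalent to the inverse of its rescaled inherent Bellman error. This holds for every transition kernel satisfying (A2) and in every dimension above one. Features that remain far from complete after centering fail under a bounded shift.

Three problems remain.

1. Make the constant $K$, which comes from compactness, explicit, and remove the logarithms.
2. Extend the result to finite state spaces and to features on low-dimensional manifolds, both of which (A1) excludes.
3. Find the corresponding threshold for control.

## Impact Statement

This work is theoretical. It identifies conditions under which off-policy value estimates are unreliable.
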